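# Run Length Determines the Minimax Simulation Budget for Bayesian Bootstrap Percentiles

Claude

*Autonomous unpublished manuscript*

A percentile of the bootstrap distribution of the mean response is a standard measure of input uncertainty. We ask how many simulation runs are needed to enclose it in a confidence interval of width $\varepsilon$ when nothing is known about the response surface. We consider the Bayesian bootstrap on $m$ observations, independent runs, and all simulators that draw at most $T$ input variates per run and have output variance at most one. In the worst case over these simulators and over all sizes with $T/m\le\lambda$, the optimal budget is $\varepsilon^{-3+o(1)}$ for every fixed $\lambda\ge1/30$. For smaller $\lambda$, the exponent exceeds 2 by an amount of exact order $\log\log(1/\lambda)/\log(1/\lambda)$. The upper bounds come from a one-stage procedure with finite-sample coverage, which fits polynomial metamodels on random low-dimensional families of dependent resamples. When $\lambda$ is a large constant times $\log^2(1/\varepsilon)$, this procedure uses $\varepsilon^{-3}$ runs up to logarithms. In that regime, every procedure that allocates runs among independent resamples using only their outputs needs order $\varepsilon^{-4}$ in the worst case.

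Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Input uncertainty, Bayesian bootstrap, nested simulation, percentile estimation, minimax rate

## 1. INTRODUCTION

An input model fitted to finite data carries an error that passes to every performance measure computed from it. One way to report this error is to resample the data, evaluate the mean response at each resample, and quote a percentile of the results [Barton and Schruben 1993; 2001]. Each evaluation is itself a simulation experiment, so the percentile is expensive. *We determine how expensive it must be when the simulator is a black box and the confidence interval (CI) for the percentile has to be valid in finite samples.*

Yi and Xie [2017] formulated this question as the minimization of the expected CI width under a budget constraint. Metamodels are effective for parametric input models [Barton et al. 2014], but a nonparametric resample has as many coordinates as there are observations. Yi and Xie therefore simulate at a collection of independent resamples and screen out those far from the percentile. They prove coverage without assumptions on the response surface, but give no rate for the width. Lam and Qian [2022] point out that the order of the required effort was left open.

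Other work reduces the cost of related tasks. Subsampling estimates the input variance with a budget independent of the data size [Lam and Qian 2022]. The cheap bootstrap [Lam 2022] and the orthogonal bootstrap [Liu et al. 2024] need few resamples. These methods rest on asymptotic expansions in the data size and do not enclose the percentile to a prescribed accuracy.

The nested simulation literature does provide rates. Equal allocation costs $\varepsilon^{-3}$ [Gordy and Juneja 2010], and sequential allocation costs about $\varepsilon^{-5/2}$ [Broadie et al. 2011; Y. Wang et al. 2022]. Adaptive multilevel methods reach $\varepsilon^{-2}\log^2(1/\varepsilon)$ for probabilities [Giles and Haji-Ali 2019] and $\varepsilon^{-2}\log^{5/2}(1/\varepsilon)$ for quantiles [Crépey et al. 2024]. These results assume that the conditional mean has a bounded or smooth density near the threshold, which a user of a black box cannot verify. Kernel regression needs smoothness that is large relative to the dimension to approach $\varepsilon^{-2}$ [W. Wang et al. 2024]. Likelihood ratio methods [Feng and Song 2020] have variances that can grow exponentially with the run length.

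In place of such assumptions, we use the fact that a run sees its input model only through $T$ random draws. We work with the Bayesian bootstrap, independent runs and a known bound on the output variance. Our contributions are as follows.

1. We find the worst-case budget over all simulators and sizes with $T/m\le\lambda$. Its exponent is exactly 3 for fixed $\lambda\ge1/30$. Below $1/30$, we determine the excess over 2 up to a constant factor. The Monte Carlo exponent 2 is attained if and only if $\lambda\to0$.
2. We give a one-stage procedure that achieves the upper bounds for every data size, with no condition on densities, derivatives or nondegeneracy. It shows that metamodels can serve a nonparametric bootstrap if they are fitted on random low-dimensional families of resamples.
3. We show that, for $\lambda$ of order $\log^2(1/\varepsilon)$, screening independent resamples by their outputs cannot improve the worst-case exponent 4 of equal allocation. Our procedure has exponent 3 in the same regime.

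Several tools are borrowed. The spectral computation in Theorem 3.1 is classical; see Khare and Zhou [2009]. Kane [2011] studies polynomials by restricting them to random circles, and Klartag and Regev [2011] use hypercontractivity to analyze sampling by random subspaces. The telescoping estimator is that of Giles [2008]. Theorem 4.2 ends with a two-coin mixture problem of the kind studied by Lee and Valiant [2021].

Section 2 states the problem and the main theorem. Section 3 develops the procedure, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. PROBLEM DESCRIPTION AND MAIN RESULT

Identify the $m\ge2$ distinct observations with $1,\dots,m$. An input model is a probability vector $F=(F_1,\dots,F_m)$. A run at $F$ draws $\xi_1,\dots,\xi_T$ independently from $F$ and returns
$$Y=h(\xi_1,\dots,\xi_T,U),$$
where $U$ collects all other randomness. The simulator may ignore some of the draws. Write $\mu(F)=\mathrm E_F Y$. We call $h$ *admissible* if $\mathrm{Var}_F(Y)\le1$ for every $F$. Any other known variance bound reduces to this one by scaling.

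A resample is $\widetilde F\sim\mathrm{Dirichlet}(1,\dots,1)$. This is the Bayesian bootstrap [Rubin 1981]. Its weights are uniform spacings, as in the uniform resampling of Barton and Schruben [1993]. Yi and Xie use multinomial weights instead, and Section 4.3 explains why we do not. For fixed $\beta\in(0,1)$, the target is
$$Q=\inf\{q:G(q)\ge1-\beta\},\qquad G(q)=\Pr(\mu(\widetilde F)\le q).$$

A *procedure* knows $m$ and $T$, but not $h$. It chooses input models, possibly at random and in response to earlier outputs, and observes the output of an independent run at each. After at most $C$ runs it returns an interval $[C_L,C_U]$. Fix $\alpha\in(0,1/2)$. We require
$$\Pr(Q\in[C_L,C_U])\ge1-\alpha\quad\text{and}\quad \mathrm E(C_U-C_L)\le\varepsilon\qquad\text{for every admissible }h. \tag{1}$$
Let $C^\star(\varepsilon,\lambda)$ be the least $C$ for which (1) can be met for every pair $(m,T)$ with $T\le\lambda m$. This is a minimax form of Problem (3) of Yi and Xie [2017].

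Throughout, $0<\varepsilon\le1/3$ and
$$\ell=\log\frac1\varepsilon,\qquad b=\min(\beta,1-\beta),\qquad \rho^2=\frac{\lambda}{1+\lambda},\qquad \psi(\lambda)=\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\quad(\lambda\le1/30).$$
The letters $c,c'$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and $\beta$.

**THEOREM 2.1.** *Let $\varepsilon\to0$.*

*(i) For fixed $\lambda\ge1/30$, $\;C^\star(\varepsilon,\lambda)=\varepsilon^{-3+o(1)}$.*

*(ii) For fixed $\lambda<1/30$, $\;\varepsilon^{-2-2\psi(\lambda)+o(1)}\le C^\star(\varepsilon,\lambda)\le\varepsilon^{-2-c\psi(\lambda)+o(1)}$.*

*(iii) If $\lambda$ varies with $\varepsilon$, then $C^\star(\varepsilon,\lambda)=\varepsilon^{-2+o(1)}$ if and only if $\lambda\to0$.*

Ratios as large as those in (i) are common. In the queueing experiment of Yi and Xie, a run covers 550 customers and $m$ is 100 or 500.

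## 3. A ONE-STAGE APPROACH WITH DEPENDENT RESAMPLES

We first record two properties shared by all admissible simulators. We then show how a coarse metamodel can usually decide on which side of a threshold a resample lies, even when its mean response is extremely close to the threshold. Finally, we combine these decisions across levels of accuracy.

### 3.1. Properties of Every Simulator

**THEOREM 3.1.** *Let $h$ be admissible and $T\le\lambda m$.*

*(i) We have $\mathrm{Var}\,\mu(\widetilde F)\le\lambda$. For every $n\ge0$, there is a polynomial $P$ of degree at most $n$ with*
$$\mathrm E\big(\mu(\widetilde F)-P(\widetilde F)\big)^2\le(1+\lambda)\rho^{2n+2}.$$

*(ii) There is $c_0\in(0,1/4]$, depending only on $\beta$, such that for $0<\eta\le1$ and $\gamma=c_0\eta/\sqrt{1+\lambda}$,*
$$G(Q-\eta)\le1-\beta-\gamma,\qquad G(Q+\eta)\ge1-\beta+\gamma.$$

Part (ii) shows that $O(\gamma^{-2})$ independent resamples, each evaluated to within $\eta$, locate $Q$ to within $2\eta$. Equal allocation therefore meets (1) with $(1+\lambda)\varepsilon^{-4}$ runs, up to a logarithm.

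To do better, we place the resamples on a sphere. For $z$ in the unit sphere $\mathbb S$ of $\mathbb R^{2m}$, let
$$F_i(z)=z_{2i-1}^2+z_{2i}^2 .$$
If $z$ is uniform, then $F(z)$ is a resample. We regard $\mu$ and $P$ as functions of $z$, so that $P$ has degree at most $2n$. A *slice* is the unit sphere of a subspace of dimension at least two.

### 3.2. Classifying a Resample by the Exit Rule

Draw $z_0,\dots,z_M$ independently and uniformly from a slice, and join consecutive points by shortest arcs. We call the result a *path*. Suppose that on each arc we have a continuous metamodel $\widehat P$ with $|\widehat P-P|\le\delta$. Given a threshold $q$, the *exit rule* is as follows.

> Follow the path from $z_0$ to the first point at which $|\widehat P-q|\ge4\delta$. Return 1 if $\widehat P<q$ there. Return 0 if $\widehat P>q$ there, or if there is no such point.

The rule is a guess for whether $P(z_0)\le q$. Apart from paths that stay on one side of $q$ throughout, it can err only if $P$ crosses the threshold before leaving the band. A polynomial that stays in a narrow band must cross slowly, and slow crossings put mass close to the threshold.

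**THEOREM 3.2.** *Let $n,M\ge1$, $0<\eta\le\delta$ and $q-2\eta\le a\le q+\eta$. Let $g$ and $w$ be the measures of $\{P\le a\}$ and $\{a<P\le a+\eta\}$ in the slice. There is a set of paths, not depending on $\widehat P$, of probability at most*
$$cMn^2(\delta/\eta)\,w+g^M+(1-g)^M,$$
*outside which the exit rule returns $\mathbf 1\{P(z_0)\le a\}=\mathbf 1\{P(z_0)\le a+\eta\}$.*

*The error is controlled by the mass $w$ of one window of width $\eta$, however much mass lies elsewhere in the band.* We will place this window between $q$ and $Q$. A large $w$ then forces a large gap between $G(q)$ and $1-\beta$, which makes the comparison of $q$ with $Q$ easier. This cancellation removes the need for a density assumption.

### 3.3. Metamodels on Random Slices

From now on,
$$\eta=\varepsilon/10,\qquad\gamma=c_0\eta/\sqrt{1+\lambda},\qquad M=\lceil16b^{-2}\log(1/\gamma)\rceil .$$
We use two designs. Each is built from independent *units* and has an associated number $R$.

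- **Design I.** A unit is a path in $\mathbb S$. We fit a metamodel on each of its $M$ great circles. Put $R=1/\gamma$.
- **Design II.** A unit is the slice of a uniformly random subspace of dimension $\min(k,2m)$, where $k\ge M$. We fit one metamodel on the whole slice. Put $R=2\exp(2\log^2(2/\gamma)/k)$.

Let $d$ be the dimension of the space of polynomials of degree at most $2n$ on the circle or slice. Then $d=4n+1$ in Design I and $d\le\binom{k+2n}{2n}$ in Design II. We choose $n\ge1$ so that
$$8Md^3(1+\lambda)\rho^{2n+2}\le\eta^2\gamma^2. \tag{2}$$

To fit a metamodel, take $d$ nodes that maximize the absolute interpolation determinant on a standard sphere. By Cramer's rule, their Lagrange functions are bounded by one. Carry the nodes to the circle or slice by a uniformly random orthonormal basis. Each node is then marginally a resample.

For a target accuracy $\delta\in[\eta,2]$, estimate $\mu$ at each node by a median of means. We ask for error at most $\delta/(2d)$ with failure probability at most $\gamma^2/(2Md)$. Let $\widehat P$ interpolate these estimates.

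By (2) and Chebyshev's inequality, $|\mu-P|>\eta/(2d)$ at a given node has probability at most $\gamma^2/(2Md)$. Hence
$$\Pr\big(|\widehat P-P|\le\delta\text{ throughout the unit}\big)\ge1-\gamma^2, \tag{3}$$
at a cost of $O(Md^3\delta^{-2}\log(Md/\gamma))$ runs per unit.

### 3.4. The Procedure

Let $\delta_j=2^j\eta$ for $j=0,\dots,L$, where $1\le\delta_L<2$. For a unit and a threshold $q$, define the following quantities in $[0,1]$.

- For $0\le j\le L$, fit at accuracy $\delta_j$. In Design I, $V_j(q)$ is the value of the exit rule. In Design II, it is the average of the exit rule over all paths in the slice, which requires no further runs.
- For $j=-1$, fit at accuracy $\eta$. In Design I, $V_{-1}(q)=\mathbf 1\{\widehat P(z_0)\le q\}$. In Design II, it is the measure of $\{\widehat P\le q\}$ in the slice.
- Set $V_{L+1}(q)=0$.

The procedure has four steps, in which the constants $c$ are taken sufficiently large.

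(1) For $j=-1,\dots,L$, generate $B_j=\lceil c(L+2)(1+\lambda)M^2n^4\,4^jR\rceil$ independent units. On each, fit separate metamodels for $V_j$ and $V_{j+1}$.

(2) Let $\widehat G(q)$ be the sum over $j$ of the average of $V_j(q)-V_{j+1}(q)$ over the $B_j$ units.

(3) Produce $\lceil c\log((1+\lambda)/\varepsilon)\rceil$ independent copies of $\widehat G$. Make one more run at an independent resample, with output $Y_0$.

(4) Consider the grid of points $q\in Y_0+\eta\mathbb Z$ with $|q-Y_0|\le c\sqrt{1+\lambda}$. Mark $q$ if most copies have $\widehat G(q)\ge1-\beta$. Let $\widehat Q$ be the smallest marked point, or $Y_0$ if there is none. Return $[\widehat Q-5\eta,\widehat Q+5\eta]$.

No input model depends on any output, so all runs can be scheduled in advance.

**THEOREM 3.3.** *Under (2), either design meets (1) for all $T\le\lambda m$, with at most $(cn(1+\lambda)\ell)^c\,Rd^4\,\varepsilon^{-2}$ runs.*

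Design I has a small $d$ and a large $R$. Design II reduces $R$ by averaging over a slice, which is affordable when $\lambda$, and hence the degree $n$, is small.

**COROLLARY 3.4.** *For all $\lambda>0$,*
$$C^\star(\varepsilon,\lambda)\le(c(1+\lambda)\ell)^c\,\varepsilon^{-3}.$$
*For all $\lambda\le1/30$,*
$$C^\star(\varepsilon,\lambda)\le(c\ell)^c\,\varepsilon^{-2-c\psi(\lambda)}.$$

In particular, if $T/m$ is at most a fixed positive power of $\varepsilon$, then $\varepsilon^{-2}\ell^{O(1)}$ runs suffice.

## 4. LOWER BOUNDS

All simulators in this section have outputs in $\{0,1\}$. In each construction, $m$ is taken large after the accuracy or the budget has been fixed.

### 4.1. Arbitrary Procedures

The hard instances have a nearly flat local maximum just below the percentile. One unknown observation raises the response slightly when it is drawn unusually often, and this lifts part of the flat region across the percentile. A procedure could try to expose that observation by choosing unusual input models. The simulator prevents this by checking that its draws look like those from a typical resample.

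For $\kappa>\lambda$, define
$$I(\kappa)=\kappa\log\frac\kappa\lambda-\kappa+\lambda,\qquad \Gamma(\kappa)=2\kappa\log\frac{1+2\lambda}{2\kappa}+2\kappa-2\lambda .$$

**THEOREM 4.1.** *Fix $\lambda>0$ and let $\varepsilon\to0$.*

*(i) If $\kappa>\lambda$ and $I(\kappa)\le1$, then $C^\star(\varepsilon,\lambda)\ge\varepsilon^{-2-\Gamma(\kappa)+o(1)}$.*

*(ii) If procedures may also prescribe the variates $\xi_1,\dots,\xi_T$ of every run, the worst-case budget is still at least $\varepsilon^{-2-2\rho/(1+\rho)+o(1)}$.*

Part (ii) covers likelihood ratio methods and any coupling of the input variates across runs. These cannot restore the exponent 2 at any fixed $\lambda$.

### 4.2. Screening Independent Resamples

Call a procedure *conventional* if it runs only at independent resamples, and if its allocation and its interval depend on these resamples only through the outputs. This class includes equal allocation, the adaptive multilevel methods cited above, and the screening scheme of Yi and Xie with independent replications.

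**THEOREM 4.2.** *There are $c,c'>0$ with the following property. If $\varepsilon$ is small enough, $\lambda\ge c\ell^2$, $m$ is even and large enough, and $T=\lfloor\lambda m\rfloor$, then every conventional procedure that meets (1) has $C\ge c'\varepsilon^{-4}$.*

At $\lambda=c\ell^2$, equal allocation is therefore optimal among conventional procedures up to logarithms. Design I saves a factor $1/\varepsilon$ over all of them, again up to logarithms.

### 4.3. Multinomial Resampling

The multinomial bootstrap distribution can have gaps that persist as $m$ grows. When a gap falls at the percentile, no budget that is uniform in $m$ exists. The next theorem exhibits this at a level close to 95%.

**THEOREM 4.3.** *Define $Q$ with multinomial resampling and $\beta=e^{-3}$. Fix $\lambda>0$ and any budget $C$. For all large $m$ and $T=\lfloor\lambda m\rfloor$, no procedure meets (1) with $\varepsilon<(1-2\alpha)(1-e^{-\lambda})/5$.*

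## 5. CONCLUSIONS

For the Bayesian bootstrap with independent runs and bounded output variance, the ratio of run length to data size governs the worst-case cost of a percentile. The exponent is 3 at every fixed ratio of at least $1/30$, and it tends to 2 as the ratio tends to zero. Dependent resamples achieve these rates in a single stage.

The constant multiplying $\psi(\lambda)$ in Theorem 2.1(ii) remains open. Our bounds count simulation runs only, and their logarithmic factors are large, so we make no claim about performance at small budgets. The lower bounds concern worst-case simulators and large data sets. They are compatible with faster rates under a verified density condition.

## APPENDIX

Throughout, $N_i$ is the number of draws in a run that equal $i$, and $N=(N_1,\dots,N_m)$.

**PROOF. (THEOREM 3.1)** (i) Let $Y$ and $N$ come from a run at $\widetilde F$. Define the adjoint operators
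$$Ku(F)=\mathrm E_F\,u(N),\qquad K^*\phi(N)=\mathrm E[\phi(\widetilde F)\mid N].$$
Let $\mathcal P_j$ be the polynomials of degree at most $j$ on the simplex.

Given $N$, the resample is $\mathrm{Dirichlet}(1+N)$. For a monomial $F^a$ of degree $j$, the Dirichlet moments and the multinomial factorial moments give
$$KK^*F^a-\theta_jF^a\in\mathcal P_{j-1},\qquad \theta_j=\frac{T(T-1)\cdots(T-j+1)}{(m+T)(m+T+1)\cdots(m+T+j-1)}\in[0,\rho^{2j}].$$
Since $KK^*$ is self-adjoint, it acts as $\theta_j$ on the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$. Thus $\|K^*\phi\|_2\le\rho^{n+1}\|\phi\|_2$ for every polynomial $\phi$ orthogonal to $\mathcal P_n$.

Let $P$ be the projection of the polynomial $\mu$ on $\mathcal P_n$, and let $\phi=\mu-P$. The variables $Y$ and $\widetilde F$ are independent given $N$, so
$$\|\phi\|_2^2=\mathrm E[\phi(\widetilde F)Y]=\mathrm E[K^*\phi(N)\,(Y-\mathrm EY)]\le\rho^{n+1}\|\phi\|_2\sqrt{\mathrm{Var}\,Y}.$$
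Also $\mathrm{Var}\,Y\le1+\mathrm{Var}\,\mu(\widetilde F)$. The case $n=0$ gives $\mathrm{Var}\,\mu(\widetilde F)\le\lambda$. Hence $\mathrm{Var}\,Y\le1+\lambda$, and the general case follows.

(ii) Along a unit-speed great circle, wherever all $F_i>0$, the score of the $T$ draws has variance $T\sum_i\dot F_i^2/F_i\le4T$. The derivative of $\mu$ is the covariance of $Y$ with this score. By the Cauchy–Schwarz inequality and continuity, $\mu$ is $2\sqrt T$-Lipschitz on $\mathbb S$.

Lévy's isoperimetric inequality says that caps minimize the measure of the $t$-neighborhood among sets of a given measure [Ledoux 2001]. A cap in $\mathbb S$ of measure $\beta$ or $1-\beta$ gains at least $c\min(1,t\sqrt m)$, since its polar angle has density proportional to $\sin^{2m-2}$.

Take $t=\eta/(2\sqrt T)$, so that $t\sqrt m\ge\eta/(2\sqrt{1+\lambda})$. The sets $\{\mu\le Q\}$ and $\{\mu\ge Q\}$ have measures at least $1-\beta$ and $\beta$. Their open $t$-neighborhoods lie in $\{\mu<Q+\eta\}$ and $\{\mu>Q-\eta\}$, respectively. Both inequalities follow. □

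**PROOF. (THEOREM 3.2)** We use a form of Videnskii's inequality [Borwein and Erdélyi 1995]. If $u$ is a trigonometric polynomial of degree $D\ge1$ and $J$ is an arc, then
$$\max_J|u'|\le cD^2|J|^{-1}\max_J|u|. \tag{4}$$
To check (4), cover $J$ by subarcs of length $|J|/4$, and center one of them at $x=0$. The even part of $u$, and the odd part divided by $\cos(x/2)$, are polynomials of degree at most $2D$ in $\sin(x/2)$. Markov's inequality for algebraic polynomials applies to both.

Call a point *low* if $P\le a$ there, and *high* if $P>a+\eta$. On the great circle through $z_i$ and $z_{i+1}$, call a connected component of $\{|P-a|\le7\delta\}$ *mixed* if it contains both a low and a high point. On a mixed component $J$, inequality (4) gives $|P'|\le cn^2\delta/|J|$. Therefore
$$|J|\le cn^2(\delta/\eta)\,\big|J\cap\{a<P\le a+\eta\}\big| .$$
Given the circle, $z_i$ is uniform on it. Summing over components and averaging over circles shows that $z_i$ lies in a mixed component with probability at most $cn^2(\delta/\eta)w$.

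Exclude the paths on which one of the following occurs:

- some $z_i$ is neither low nor high;
- some $z_i$ with $i<M$ lies in a mixed component of the circle through $z_i$ and $z_{i+1}$;
- all the $z_i$ are low, or all are high.

The excluded set has probability at most the stated bound. Consider any other path.

If there is an exit point, then $|P-q|\ge3\delta$ there, and $P-q$ has the sign of $\widehat P-q$. So the exit point is low if the rule returns 1, and high if it returns 0. This settles the case in which the exit point is $z_0$.

Otherwise, $|P-q|\le5\delta$, and hence $|P-a|\le7\delta$, along the path up to and including the exit point. By the second exclusion, the successive vertices visited and the exit point all have the same type as $z_0$. If there were no exit point, all vertices would have the same type, which is excluded. Thus the rule returns 1 exactly when $z_0$ is low. □

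**PROOF. (THEOREM 3.3)** Fix $q$ with $|q-Q|\ge4\eta$. We first show that $\widehat G(q)-(1-\beta)$ has the sign of $q-Q$ with probability at least $3/4$.

*Step 1: the margin.* If $q<Q$, put $a=a_*=q+\eta$. If $q>Q$, put $a=q-2\eta$ and $a_*=a+\eta$. For $z$ uniform on $\mathbb S$, define
$$g=\Pr(P(z)\le a),\quad p=\Pr(a<P(z)\le a+\eta),\quad g_*=\Pr(P(z)\le a_*),\quad\Lambda=|g_*-(1-\beta)|.$$
By (2), $\Pr(|\mu-P|>\eta)\le\gamma/2$. Theorem 3.1(ii) then gives $g+p\le1-\beta-\gamma/2$ if $q<Q$, and $g\ge1-\beta+\gamma/2$ if $q>Q$. In both cases, $g_*-(1-\beta)$ has the sign of $q-Q$, and
$$\Lambda\ge p+\gamma/2,\qquad|g-(1-\beta)|\le\Lambda. \tag{5}$$

Let $V^\circ=\mathbf 1\{P(z_0)\le a_*\}$ in Design I. In Design II, let $V^\circ$ be the measure of $\{P\le a_*\}$ in the slice. In both designs, $\mathrm EV^\circ=g_*$.

*Step 2: second moments.* We claim that, for $0\le j\le L$,
$$\mathrm E(V_j-V^\circ)^2\le cM^2n^4\,4^jR\,\Lambda^2. \tag{6}$$
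This is trivial if $\Lambda\ge b/2$. So assume $\Lambda<b/2$, in which case $g\in[b/2,1-b/2]$ by (5).

In Design I, Theorem 3.2 and (3) bound the left side of (6) by
$$cMn^22^jp+2(1-b/2)^M+\gamma^2 .$$
This is at most $cMn^22^j\Lambda\le2cMn^22^j\Lambda^2/\gamma$, which proves (6).

In Design II, let $g_S$ and $w_S$ be the measures of $\{P\le a\}$ and $\{a<P\le a+\eta\}$ in the slice. Theorem 3.2 and (3) give
$$\mathrm E(V_j-V^\circ)^2\le cM^2n^44^j\,\mathrm Ew_S^2+c\,\mathrm E\big[g_S^M+(1-g_S)^M\big]+\gamma^2. \tag{7}$$
Represent the subspace as the column span of a $2m\times k$ standard Gaussian matrix $X$. Given the span, $Xu/|Xu|$ is uniform on the slice for each fixed unit vector $u\in\mathbb R^k$.

It follows that $g_S$ is the conditional expectation of the fraction of normalized columns at which $P\le a$. That fraction is distributed as $\mathrm{Binomial}(k,g)/k$. Jensen's and Hoeffding's inequalities yield
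$$\mathrm Eg_S^M\le e^{-kb^2/8}+(1-b/4)^M\le2\gamma^2 .$$
The same bound holds for $1-g_S$.

Similarly, $w_S$ is the conditional expectation of the fraction of unit vectors $u$ for which $Xu/|Xu|$ lies in $\{a<P\le a+\eta\}$. Gaussian hypercontractivity [Nelson 1973] implies that two standard Gaussian vectors with correlation $r$ both lie in a set of measure $p$ with probability at most $p^{2/(1+|r|)}$. Let $r$ be the inner product of two independent uniform unit vectors in $\mathbb R^k$. By Jensen's inequality and (5),
$$\mathrm Ew_S^2\le\mathrm E\,\Lambda^{2/(1+|r|)}\le\mathrm E\,\Lambda^{2-2|r|}\le\Lambda^2\,\mathrm E\,(2/\gamma)^{2|r|}\le R\Lambda^2 .$$
The last step uses $\mathrm Ee^{t|r|}\le2e^{t^2/(2k)}$. Substituting these bounds in (7) proves (6).

*Step 3: the finest level.* Define $V'_{-1}$ to equal $V^\circ$ on the event in (3), and $V_{-1}$ otherwise. By the choice of $a_*$, we have $V_{-1}\le V'_{-1}$ if $q<Q$, and $V_{-1}\ge V'_{-1}$ if $q>Q$.

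Let $\widehat G'$ be $\widehat G(q)$ with $V'_{-1}$ in place of $V_{-1}$. This term enters only with a plus sign, so it suffices to show that $\widehat G'$ falls on the correct side of $1-\beta$. The expectations telescope, and therefore
$$|\mathrm E\widehat G'-g_*|=|\mathrm E(V'_{-1}-V^\circ)|\le\gamma^2\le\Lambda/2 .$$

Each level difference in $\widehat G'$ has second moment at most $c(1+\lambda)M^2n^44^jR\Lambda^2$. For $j<L$, this follows from (6) and $\mathrm E(V'_{-1}-V^\circ)^2\le\gamma^2$. For $j=L$, it follows from $1\le4^L\eta^2\le c(1+\lambda)4^L\Lambda^2$. The choice of $B_j$ thus gives $\mathrm{Var}\,\widehat G'\le\Lambda^2/16$. By Chebyshev's inequality, $\widehat G'$ is strictly on the correct side with probability at least $3/4$.

*Step 4: coverage and cost.* Theorem 3.1(i) gives $|Q-\mathrm EY_0|\le\sqrt{\lambda/b}$ and $\mathrm{Var}\,Y_0\le1+\lambda$. So the grid extends at least $5\eta$ beyond $Q$ on both sides with probability at least $1-\alpha/2$.

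The grid is independent of the copies of $\widehat G$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$, no grid point $q\le Q-4\eta$ is marked and every grid point $q\ge Q+4\eta$ is marked. On these two events, $|\widehat Q-Q|\le5\eta$. The width is always $10\eta=\varepsilon$.

A unit at level $j$ costs $O(Md^34^{-j}\eta^{-2}\log(Md/\gamma))$ runs. Multiplying by $B_j$ and summing over levels and copies gives the stated budget. □

**PROOF. (COROLLARY 3.4)** We have $\rho^2\le e^{-1/(1+\lambda)}$. So in Design I, condition (2) holds with $n=\lceil c(1+\lambda)\log((1+\lambda)/\varepsilon)\rceil$. Since $R=1/\gamma$, Theorem 3.3 gives the first bound.

For the second bound, we may assume that $\lambda$ and $\varepsilon$ are smaller than suitable constants. The remaining cases follow from the first bound after enlarging $c$. Put $\tau=\log(1/\lambda)$, and use Design II with
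$$n=\lceil6\ell/\tau\rceil,\qquad k=\lceil c\ell^2/n\rceil .$$
Here $n\le2\ell$, so $k\ge M$ when $c$ is large. Moreover,
$$R\le2e^{cn},\qquad d\le\big(e(1+k/(2n))\big)^{2n}\le\big(c(1+\ell/n)\big)^{4n}.$$
Since $\ell/n\le\min(\ell,\tau)$ and $n\le1+6\ell/\tau$, we obtain $Rd^4\le(c\ell)^c\varepsilon^{-c\psi(\lambda)}$.

For small $\lambda$ we have $c\psi(\lambda)\le1$, and also $\rho^{2n}\le\lambda^n\le\varepsilon^6$. The left side of (2) is then at most $(c\ell)^c\varepsilon^5$, while the right side is of order $\varepsilon^4$. So (2) holds for small $\varepsilon$, and Theorem 3.3 applies. □

The lower bounds share the following argument.

**LEMMA A.1.** *Suppose that an admissible simulator $h_0$ has percentile at most $q$, and that each of finitely many admissible alternatives has percentile at least $q+\Delta$. Consider a procedure with coverage at least $1-\alpha$. Suppose that the law of its observations under $h_0$ is within total variation $(1-2\alpha)/2$ of the average law under the alternatives. Then its expected width under $h_0$ is at least $\Delta(1-2\alpha)/2$.*

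**PROOF.** Under $h_0$, we have $\Pr(C_L\le q)\ge1-\alpha$ and $\Pr(C_U\ge q+\Delta)\ge1-\alpha-(1-2\alpha)/2$. Both events occur with probability at least $(1-2\alpha)/2$. □

**PROOF. (THEOREM 4.1)** Fix an integer $r\ge2$. In this proof, constants may also depend on $r,\lambda,\kappa$. Put $\delta=5\varepsilon/(1-2\alpha)$ and $T=\lfloor\lambda m\rfloor$. We take $\delta$ small and then let $m\to\infty$.

Write $\widetilde F_i=W_i/\sum_jW_j$, with independent standard exponential $W_i$. Each simulator below returns a Bernoulli variable with success probability $1/2+H(N)$, where $|H|\le1/4$.

*Step 1: the base simulator.* Let $D=2r+1$, $v_1=\beta^{\lambda/D}$ and $v_0=(1+v_1)/2$. Define
$$f(v)=c(v-v_0)^{2r}(v_1-v)=\sum_{j=0}^Da_jv^j,$$
with $c>0$ so small that $\sum_j|a_j|\le1/8$. Put $H_0(N)=\sum_ja_j(1-j/D)^{N_1}$. Then
$$\mu_0(\widetilde F)-\tfrac12=\sum_ja_j(1-j\widetilde F_1/D)^T\longrightarrow Z:=f(e^{-\lambda W_1/D})\quad\text{in probability}.$$
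The variable $e^{-\lambda W_1/D}$ has a positive continuous density on $(0,1)$, and it is below $v_1$ with probability $\beta$. The zero of $f$ at $v_1$ is simple, and the zero at $v_0$ has order $2r$. Hence, for small $\delta$,
$$\Pr(Z\ge\delta/2)<\beta,\qquad\Pr(Z>\delta)\ge\beta-c\delta,\qquad\Pr(-\delta<Z\le0)\ge c'\delta^{1/(2r)}. \tag{8}$$
In particular, $Q_0\le1/2+\delta/2$ for large $m$.

*Step 2: the alternatives.* Set
$$w=(1-1/r)\log(1/\delta),\qquad y=\lceil\kappa w\rceil,\qquad\varphi(t)=e^{-t}t^y/y!,\qquad A=2\delta/\varphi(\lambda w).$$
Stirling's formula gives $\varphi(\lambda w)=e^{-wI(\kappa)+O(\log w)}$. Since $I(\kappa)\le1$, we have $A\le1/8$ for small $\delta$. Since $\kappa>\lambda$, the function $\varphi$ increases on $[\lambda w,\lambda(w+1)]$.

Let $\zeta=\mathrm E\varphi(\lambda W_1)^2$. Direct integration and Stirling's formula give
$$A^2\zeta=\frac{4\delta^2e^{2\lambda w}(2y)!}{w^{2y}(1+2\lambda)^{2y+1}}=\delta^2e^{-w\Gamma(\kappa)+O(\log w)}. \tag{9}$$

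The functions $e^{-t}t^j$, $j\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them has a Laplace transform with all derivatives zero at 1, so it vanishes. We can therefore choose a finitely supported $u$ with
$$\sup_{t\ge0}\Big|\sum_ju(j)e^{-t}t^j/j!-\varphi(t)^2\Big|\le\zeta .$$
Let $S=m^{-1}\sum_iu(N_i)$. For $i=2,\dots,m$, define
$$H_i(N)=H_0(N)+A\,\mathbf 1\{N_i=y,\ S\le3\zeta\}.$$

For fixed $j$, the probability that $\mathrm{Binomial}(T,x)$ equals $j$ differs from its Poisson approximation by $o(1)$, uniformly in $x\in[0,1]$. Also, changing one draw changes $S$ by $O(1/m)$. Write $s(F)=m^{-1}\sum_i\varphi(TF_i)^2$. Using the Efron–Stein inequality for the variance, we get, uniformly in $F$,
$$|\mathrm E_FS-s(F)|\le\zeta+o(1),\qquad\mathrm{Var}_F\,S=O(1/m). \tag{10}$$

By the law of large numbers, $s(\widetilde F)\to\zeta$ in probability. So at a resample, $S\le3\zeta$ with probability tending to one. Consequently $\mu_i(\widetilde F)-1/2$, whose law does not depend on $i$, converges in distribution to $Z+A\varphi(\lambda W_2)$.

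The added term is nonnegative. It is at least $2\delta$ when $w\le W_2\le w+1$, an event that is independent of $Z$ and has probability $(1-e^{-1})\delta^{1-1/r}$. By (8),
$$\Pr\big(Z+A\varphi(\lambda W_2)>\delta\big)\ge\beta-c\delta+c'\delta^{1-1/(2r)}>\beta .$$
Thus $Q_i\ge1/2+\delta$ for large $m$.

*Step 3: information per run.* We claim that, for large $m$ and every input model $F$,
$$\frac1{m-1}\sum_{i=2}^m\big(\mu_i(F)-\mu_0(F)\big)^2\le6A^2\zeta. \tag{11}$$
If $s(F)\le5\zeta$, this follows from $|\mu_i-\mu_0|\le A\Pr_F(N_i=y)$ and the Poisson approximation. If $s(F)>5\zeta$, it follows from $|\mu_i-\mu_0|\le A\Pr_F(S\le3\zeta)$, which is $o(1)$ by (10).

The Kullback–Leibler divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most $16/3$ times the squared difference of the means. By the chain rule and (11), the divergence of the observations under $h_0$ from those under $h_i$, averaged over $i$, is at most $32CA^2\zeta$.

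Pinsker's inequality and Lemma A.1 with $\Delta=\delta/2$ show that (1) requires $C\ge c/(A^2\zeta)$. By (9),
$$C\ge\varepsilon^{-2-(1-1/r)\Gamma(\kappa)+o(1)}.$$
Since $r$ is arbitrary, part (i) follows.

*Step 4: prescribed variates.* Take $\kappa=\lambda/\rho$. Then $\kappa-\lambda=\rho/(1+\rho)$, and
$$I(\kappa)=\kappa\log(1/\rho)-(\kappa-\lambda)\le(\kappa-\lambda)(1/\rho-1)\le1 .$$
Repeat the construction with $u(j)=\mathbf 1\{j=y\}$ and $\zeta=\mathrm E\varphi(\lambda W_1)=(1-\rho^2)\rho^{2y}$. At a resample, $S\to\zeta$ in probability, so the percentiles are separated as before.

For every prescribed $N$,
$$\sum_{i\ge2}(H_i-H_0)^2\le A^2mS\,\mathbf 1\{S\le3\zeta\}\le3A^2\zeta m,$$
which replaces (11). Finally, $A^2\zeta=\delta^2e^{-2w(\kappa-\lambda)+O(\log w)}$. The argument of Step 3 gives part (ii). □

**PROOF. (THEOREM 4.2)** Put $\delta=3\varepsilon/(1-2\alpha)$, $\theta=b/4$ and $\omega^2=\log(1/\delta)$.

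*Step 1: two idealized responses.* For $s=\pm2\delta$, let $H_s$ be the step function of period one whose consecutive pieces are as follows.

| Length | $1-\beta-2\theta+s$ | $\theta$ | $\theta$ | $\beta-2\theta-s$ | $\theta$ | $\theta$ |
|---|---|---|---|---|---|---|
| Value | $-\delta$ | $-1/4$ | $1/4$ | $\delta$ | $1/4$ | $-1/4$ |

Let $f_s$ be the convolution of $H_s$ with the $\mathrm N(0,\omega^2/\lambda)$ law conditioned on $[-\theta/4,\theta/4]$. Let $\Theta$ be uniform on $[0,1)$.

For small $\delta$, the six smoothed jumps are disjoint, and their shapes do not depend on $s$. So the laws of $f_s(\Theta)$ for the two values of $s$ differ only in their atoms at $\pm\delta$. These atoms have masses at least $b/4$, and switching $s$ moves mass $4\delta$ from one to the other.

We have $\Pr(f_s(\Theta)<0)=1-\beta+s$. Values in $(-\delta,\delta)$ arise only near the two jumps between $-1/4$ and $1/4$. At distance $x\le\theta/4$ from such a jump, $|f_s|\ge x/\theta$, because the kernel is symmetric and unimodal. Hence $\Pr(|f_s(\Theta)|<\delta)\le4\theta\delta\le\delta$, and
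$$\Pr(f_{2\delta}(\Theta)\le-\delta)\ge1-\beta+\delta,\qquad\Pr(f_{-2\delta}(\Theta)<\delta)\le1-\beta-\delta. \tag{12}$$

*Step 2: simulators that realize them.* Let $\chi=1$ on half of the observations and $\chi=-1$ on the rest. The simulator returns a Bernoulli variable with success probability
$$\frac12+H_s\Big(\frac{\omega\sqrt m}T\sum_{t=1}^T\chi(\xi_t)\Big).$$
As $m\to\infty$, the sum $\sqrt m\sum_i\chi(i)\widetilde F_i$ converges in distribution to $X\sim\mathrm N(0,1)$. By the Berry–Esseen theorem applied given $\widetilde F$, the variable $\mu_s(\widetilde F)-1/2$ converges in distribution to the convolution of $H_s$ with $\mathrm N(0,\omega^2/\lambda)$, evaluated at $\omega X$.

If $\lambda\ge c\ell^2$, this convolution is uniformly within $\delta^5$ of $f_s$. The density of $\omega X$ modulo one is $1+2\sum_{j\ge1}e^{-2\pi^2j^2\omega^2}\cos(2\pi jx)$, which is within $\delta^5$ of one. So for large $m$ there is a coupling with
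$$\Pr\big(|\mu_s(\widetilde F)-\tfrac12-f_s(\Theta)|>2\delta^5\big)\le2\delta^5 .$$
By (12), the two percentiles differ by at least $\delta$.

Suppose $C\le\delta^{-4}$. A conventional procedure uses at most $C$ resamples. Replacing their means by independent copies of $1/2+f_s(\Theta)$ therefore changes the law of its observations by at most $4C\delta^5\le4\delta$ in total variation.

*Step 3: information per run.* In the idealized model, reveal the value of $f_s(\Theta)$ for every resample at which it is not $\pm\delta$. This information has the same law for both values of $s$, and further runs at those resamples carry no information about $s$.

For any other resample, the prior log-odds of $\delta$ against $-\delta$ differ by $O(\delta)$ between the two values of $s$. The posterior log-odds differ by the same amount after any history. So the predictive success probabilities of the next run differ by $O(\delta^2)$.

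The divergence over $C$ runs is thus $O(C\delta^4)$. If $C\le c'\varepsilon^{-4}$ with $c'$ small, Pinsker's inequality and Lemma A.1 with $\Delta=\delta$ contradict (1). □

**PROOF. (THEOREM 4.3)** Let $h_0=\mathbf 1\{N_1=N_2=N_3=0\}$. A multinomial resample omits the first three observations with probability $(1-3/m)^m<\beta$. Otherwise, $\mu_0\le(1-1/m)^T$. Thus $Q_0\le e^{-\lambda}+o(1)$.

For $i\ge4$, let $h_i=\max(h_0,\mathbf 1\{N_i\ge y\})$, where $y\ge4C\lambda/(1-2\alpha)$ is an integer. Choose $J$ so that a $\mathrm{Poisson}(\lambda J)$ variable is at least $y$ with probability greater than $(1+e^{-\lambda})/2$.

For large $m$, we have $\mu_i\ge(1+e^{-\lambda})/2$ whenever the resample omits the first three observations or contains $i$ at least $J$ times. The probability of this event tends to
$$\beta+(1-\beta)\Pr(\mathrm{Poisson}(1)\ge J)>\beta .$$
Hence $Q_i\ge(1+e^{-\lambda})/2$.

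In any run, at most $T/y$ indices have $N_i\ge y$. Run the procedure under $h_0$ and $h_i$ with the same randomness. Averaged over $i$, the observations differ with probability at most $CT/(y(m-3))\le(1-2\alpha)/2$. Lemma A.1 now gives expected width at least $(1-2\alpha)(1-e^{-\lambda}-o(1))/4$. □

**PROOF. (THEOREM 2.1)** The upper bounds are those of Corollary 3.4.

For (i), take $\lambda=1/30$ and $\kappa=\lambda+1/2$ in Theorem 4.1(i). Then $\Gamma(\kappa)=1$ and $I(\kappa)=\frac8{15}\log16-\frac12<1$. Larger $\lambda$ are covered because $C^\star$ is nondecreasing in $\lambda$.

For (ii), put $\tau=\log(1/\lambda)$ and $\kappa=1/\tau>\lambda$. Then $I(\kappa)=1-\psi(\lambda)-\kappa+\lambda\le1$. Since $\lambda\tau<1-\log2$ for $\lambda\le1/30$,
$$\Gamma(\kappa)\ge\frac2\tau(\log\tau+1-\log2)-2\lambda\ge2\psi(\lambda).$$

For (iii), two Bernoulli simulators that ignore their inputs and have means $1/2$ and $1/2+c\varepsilon$ show, by Lemma A.1, that $C^\star\ge c'\varepsilon^{-2}$ for small $\varepsilon$. If $\lambda\to0$, then $\psi(\lambda)\to0$, and Corollary 3.4 matches this bound. Otherwise, $\lambda$ stays above a positive constant along a subsequence. There, (ii) and monotonicity keep the exponent bounded away from 2. □
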